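\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diag}{\operatorname{diag}}

\title{A Short Convergence Proof for Distributed Q-Learning\\ in Stochastic LQ Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the theorem of Zhang, Xu and Li that their distributed Q-learning algorithm converges almost surely whenever the Riccati equation has a positive-definite solution. The key observation is that the mean update contracts toward the optimal Q-matrix in a norm weighted by that matrix. One supermartingale inequality then gives boundedness, consensus and convergence together, with no appeal to the centralized algorithm. Two examples show that the theorem is false when read literally, so we prove it in corrected form. On a mixing network, the algorithm converges for scalar gains under a positivity condition. For arbitrary matrix gains we give a necessary and sufficient condition for convergence, and a local safeguard under which convergence always holds.
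\end{abstract}

\section{Introduction}

Linear-quadratic (LQ) control with multiplicative noise leads to an algebraic Riccati equation (ARE) whose coefficients are moments of the noise. If these moments are unknown, the equation must be solved from samples. Du-Meng-Zhang \cite{du} gave a centralized Q-learning algorithm for this purpose. Their convergence proof uses a change of coordinates, an affine majorant process, a rescaling argument due to Tsitsiklis \cite{ts}, and comparisons from above and below. Zhang-Xu-Li \cite{zxl} distributed the algorithm over $N$ sensors with gains $L_i$ satisfying $\sum_iL_i=NI$. Their main result \cite[Theorem 4]{zxl} asserts that every sensor converges almost surely (a.s.) to the optimal Q-matrix $G^*$. They treat boundedness, consensus and tracking of the centralized iterates in turn, and then invoke the theorem of \cite{du}.

In this paper, that whole chain, including the part supplied by \cite{du}, is replaced by a contraction estimate (Lemma~\ref{lem:con}) and a one-step inequality (Lemma~\ref{lem:drift}). The only convergence result we quote is the classical supermartingale theorem of Robbins-Siegmund \cite{rs}.

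However, the statement in \cite{zxl} needs two corrections. First, with the printed unit edge weights it can fail on every connected graph with $N\ge2$ (Example~\ref{ex:one}). We therefore allow general weights and assume the mixing estimate used in \cite[(26)]{zxl}. Second, the boundedness argument there omits the gains $L_i$ \cite[(19)]{zxl}, and with matrix gains the algorithm can converge to a wrong limit (Example~\ref{ex:two}). Accordingly, Theorem~\ref{thm:main} has three parts:
\begin{itemize}
\item[(a)] convergence for scalar gains when the update preserves the semidefinite order, which includes the setting of that boundedness argument;
\item[(b)] a necessary and sufficient condition for convergence with arbitrary gains;
\item[(c)] convergence for all the gains, initial values and learning rates allowed in \cite{zxl}, once a local safeguard is added.
\end{itemize}
Our comments refer to the arXiv version of \cite{zxl}. We have not compared its hypotheses with those of the journal version.

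The ingredients have precedents. Bounding value iteration between multiples of the optimal value function appears in Lincoln-Rantzer \cite{lr}. Lee \cite{lee} studied deterministic Q-value iteration on the semidefinite cone in weighted norms, and Gaubert-Qu \cite{gq} proved contraction of generalized Riccati flows in Thompson's metric. The nonsymmetric case of Lemma~\ref{lem:con} is a form of Redheffer's bound for linear fractional transformations \cite{red}. Chen-Maguluri-Shakkottai-Shanmugam \cite{chen} analyzed contractive stochastic approximation through the square of a nearby smooth norm. Lemma~\ref{lem:drift} combines their method with the usual splitting into average and disagreement \cite{bfh,zdr}. The safeguard is in the spirit of expanding truncations \cite{lc}.

Section 2 states the problem and proves the contraction estimate. Section 3 contains the convergence proof, Section 4 the two examples, and Section 5 the conclusion.

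\emph{Notations:} $|\cdot|$ is the Euclidean norm of the entries of a vector, a matrix or a tuple of matrices, and $\|\cdot\|$ is the spectral norm. Matrix inequalities refer to the semidefinite order on symmetric matrices. For $M>0$, put $|z|_M=(z^TMz)^{1/2}$ and $\|X\|_M=\|M^{-1/2}XM^{-1/2}\|$. Thus $\|X\|_M\le r$ means that $|y^TXz|\le r|y|_M|z|_M$ for all $y,z$, or equivalently that $|Xz|_{M^{-1}}\le r|z|_M$ for all $z$. For symmetric $X$ it means $-rM\le X\le rM$.

\section{Problem Formulation and Preliminaries}

\subsection{Problem Formulation}

Consider the system
\[
x(k+1)=\Lambda_k\begin{bmatrix}x(k)\\u(k)\end{bmatrix},\qquad
\Lambda_k=\begin{bmatrix}A+\bar A\omega(k)&B+\bar B\omega(k)\end{bmatrix},
\]
with $x(k)\in\mathbb R^n$ and $u(k)\in\mathbb R^m$. The cost is $\E\sum_k[x(k)^TQx(k)+u(k)^TRu(k)]$, where $Q,R>0$. The $\omega(k)$ are independent $N(\mu,\sigma^2)$ variables with unknown $\mu$ and $\sigma$; of their common law we use only the finite fourth moment. Write $d=n+m$ and $D=\diag(Q,R)$. Let $\Lambda$ be a copy of $\Lambda_0$, and let $\E_k$ denote expectation given $\omega(0),\dots,\omega(k-1)$.

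Partition a $d\times d$ matrix $G$ according to $(x,u)$ and set
\[
\Gamma(G)=-G_{uu}^\dagger G_{ux},\qquad \Pi(G)=G_{xx}-G_{xu}G_{uu}^\dagger G_{ux},
\]
where $\dagger$ denotes the pseudoinverse. The ARE reads
\begin{equation}\label{are}
P=\Pi\big(D+\E[\Lambda^TP\Lambda]\big).
\end{equation}
Throughout, we assume that it has a solution $P>0$. The objective is to learn
\[
G^*=D+\E[\Lambda^TP\Lambda]>0,
\]
which determines $P=\Pi(G^*)$ and the optimal feedback $u=\Gamma(G^*)x$. Define
\[
Y_k(G)=D+\Lambda_k^T\Pi(G)\Lambda_k-G,\qquad F(G)=D+\E[\Lambda^T\Pi(G)\Lambda].
\]
Then $\E Y_k(G)=F(G)-G$ and $F(G^*)=G^*$.

\subsection{Preliminaries}

\begin{lemma}[Robbins-Siegmund \cite{rs}]\label{lem:rs}
Let $V_k,b_k,\xi_k,\zeta_k$ be finite, nonnegative, adapted random variables with $\E_kV_{k+1}\le(1+b_k)V_k+\xi_k-\zeta_k$. Then, a.s.\ on the event $\{\sum b_k<\infty,\ \sum\xi_k<\infty\}$, the sequence $V_k$ has a finite limit and $\sum\zeta_k<\infty$.
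\end{lemma}

Abbreviate $|\cdot|_{G^*}$ and $\|\cdot\|_{G^*}$ to $|\cdot|_*$ and $\|\cdot\|_*$. Since $D>0$, we can fix $\gamma\in(0,1)$ with $G^*-D\le\gamma G^*$.

\begin{lemma}\label{lem:con}
\emph{(i)} Every $n\times n$ matrix $X$ satisfies $\|\E[\Lambda^TX\Lambda]\|_*\le\gamma\|X\|_P$.

\emph{(ii)} Let $r=\|G-G^*\|_*$. If $G\ge0$ or $r<1$, then $\|\Pi(G)-P\|_P\le r$.
\end{lemma}

\begin{proof}
(i) We have $\E|\Lambda z|_P^2=z^T(G^*-D)z\le\gamma|z|_*^2$. By the Cauchy-Schwarz inequality,
\[
|y^T\E[\Lambda^TX\Lambda]z|\le\|X\|_P\,\E\big[|\Lambda y|_P|\Lambda z|_P\big]\le\gamma\|X\|_P|y|_*|z|_*.
\]

(ii) For $G\ge0$, completing the square shows that $x^T\Pi(G)x$ is the minimum over $u$ of $z^TGz$, where $z=(x,u)$. Hence $\Pi$ is nonnegative, monotone and positively homogeneous on the semidefinite cone. Applying it to
$\max(1-r,0)\,G^*\le G\le(1+r)G^*$ gives $(1-r)P\le\Pi(G)\le(1+r)P$.

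Now let $r<1$, with $G$ possibly nonsymmetric. (This case is needed only for Theorem~\ref{thm:main}(b).) Since $z^TGz\ge(1-r)|z|_*^2$ for all $z$, the block $G_{uu}$ is invertible. Given $x$, put $z=(x,\Gamma(G)x)$, $z^*=(x,\Gamma(G^*)x)$ and $y=z-z^*$. Then $Gz=(\Pi(G)x,0)$ and $G^*z^*=(Px,0)$, so
\[
(G-G^*)z=\big((\Pi(G)-P)x,\,0\big)-G^*y.
\]
The $x$-component of $y$ is zero, and the $xx$-block of $(G^*)^{-1}$ is $P^{-1}$. Therefore
\[
|(\Pi(G)-P)x|_{P^{-1}}^2+|y|_*^2=|(G-G^*)z|^2_{(G^*)^{-1}}\le r^2|z|_*^2=r^2\big(|x|_P^2+|y|_*^2\big).
\]
As $r<1$, the terms in $y$ can be dropped.
\end{proof}

We next pass to a \emph{smooth} norm, meaning a norm whose square has a Lipschitz gradient. Choose an integer $p\ge1$ with $\lambda:=\gamma d^{1/(2p)}<1$, and take the weighted Schatten norm
\begin{equation}\label{nu}
\nu(X)=\big(\operatorname{tr}[(Z^TZ)^p]\big)^{1/(2p)},\qquad Z=(G^*)^{-1/2}X(G^*)^{-1/2}.
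\end{equation}
The function $\nu^2$ is homogeneous of degree two and infinitely differentiable away from $0$. Its Hessian is thus bounded, so $\nu$ is smooth. Moreover, $\|X\|_*\le\nu(X)\le d^{1/(2p)}\|X\|_*$. Since $F(G)-G^*=\E[\Lambda^T(\Pi(G)-P)\Lambda]$, Lemma~\ref{lem:con} yields
\begin{equation}\label{con}
\nu(F(G)-G^*)\le\lambda\,\nu(G-G^*)\qquad\text{if }G\ge0\text{ or }\|G-G^*\|_*<1.
\end{equation}

\section{Main Results}

\subsection{The Distributed Q-Learning Algorithm}

The sensors form a connected undirected graph with neighbor sets $\mathcal N_i$ and edge weights $w_{ij}=w_{ji}>0$. From a deterministic initial value, sensor $i$ computes
\begin{equation}\label{alg}
G_i(k+1)=G_i(k)+\sum_{j\in\mathcal N_i}w_{ij}\big(G_j(k)-G_i(k)\big)+\alpha_kL_iY_k(G_i(k)),
\end{equation}
where $\sum_iL_i=NI$, $\alpha_k\ge0$, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Put $w_{ii}=1-\sum_{j\in\mathcal N_i}w_{ij}$, and let $W=(w_{ij})$, with all other entries zero. We assume that the network mixes:
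\begin{equation}\label{mix}
\rho:=\|W-N^{-1}\mathbf 1\mathbf 1^T\|<1.
\end{equation}

\begin{remark}
Because $W$ is symmetric, \eqref{mix} is equivalent to the geometric estimate \cite[(26)]{zxl}. By the Perron-Frobenius theorem, it holds whenever all $w_{ii}>0$, for instance when every edge has weight $1/N$.
\end{remark}

Matrix gains can drive the iterates out of the semidefinite cone, toward the poles of $\Pi$. We therefore also consider a \emph{safeguarded algorithm}, in which $\Pi$ is replaced in $Y_k$ by
\begin{equation}\label{safe}
\Pi_k(G)=\begin{cases}\min\{1,\kappa_ks_-/s_+\}\,\Pi(S)&\text{if }S:=\tfrac12(G+G^T)>0,\\0&\text{otherwise.}\end{cases}
\end{equation}
Here $s_-$ and $s_+$ are the smallest and largest eigenvalues of $S$, and the numbers $\kappa_k\ge1$ satisfy $\kappa_k\to\infty$ and $\sum\kappa_k^2\alpha_k^2<\infty$. No knowledge of the system is needed to choose them. With $t_k=\sum_{j\ge k}\alpha_j^2$ one can take $\kappa_k=1+t_k^{-1/4}$, because $\alpha_k^2t_k^{-1/2}\le2(t_k^{1/2}-t_{k+1}^{1/2})$.

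\subsection{Boundedness and Consensus from One Inequality}

Both algorithms have the form
\begin{equation}\label{gen}
G_i(k+1)=\sum_jw_{ij}G_j(k)+\alpha_kU_i(k),
\end{equation}
where $U(k)=(U_i(k))_i$ is a function of $\omega(0),\dots,\omega(k)$ with $\E_k|U(k)|^2<\infty$ a.s. In this subsection, $\nu$ may be any smooth norm, $\lambda$ any number in $(0,1)$, and $G^\circ$ any target matrix. Denoting averages over the sensors by a bar, define
\[
e=\bar G-G^\circ,\qquad \delta_i=G_i-\bar G,\qquad V=\nu(e)^2+|\delta|^2.
\]
Given numbers $c_k\ge1$, call the time $k$ \emph{good} if $\alpha_k\le1$ and, at that time,
\begin{equation}\label{good}
\nu(e+\E_k\bar U)\le\lambda\nu(e)+c_k|\delta|,\qquad \E_k|U|^2\le c_k^2(1+V).
\end{equation}

\begin{lemma}\label{lem:drift}
There are constants $\beta,C>0$, depending only on $\nu,\lambda,\rho$, such that at every good time
\begin{equation}\label{drift}
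\E_kV(k+1)\le(1-\beta\alpha_k)V(k)+Cc_k^2\alpha_k^2\big(1+V(k)\big).
\end{equation}
If $\sum c_k^2\alpha_k^2<\infty$, then $G_i(k)\to G^\circ$ for all $i$, a.s.\ on the event that all large times are good.
\end{lemma}

\begin{proof}
Omit the index $k$, and mark values at time $k+1$ by $+$. Put $a=1-\lambda$ and $b=(1-\rho)/2$. Averaging \eqref{gen} gives $e^+=e+\alpha\bar U$. Hence $\E_ke^+=(1-\alpha)e+\alpha(e+\E_k\bar U)$, and
\[
\nu(\E_ke^+)\le(1-a\alpha)\nu(e)+c\alpha|\delta|.
\]
Smoothness gives $\nu(X+H)^2\le\nu(X)^2+\langle\nabla\nu^2(X),H\rangle+C_0|H|^2$ for a constant $C_0$. Take $X=\E_ke^+$ and $H=\alpha(\bar U-\E_k\bar U)$. The linear term has conditional mean zero, so
\[
\E_k\nu(e^+)^2\le(1-a\alpha)\nu(e)^2+2c\alpha\,\nu(e)|\delta|+(1+C_0)c^2\alpha^2(1+V).
\]
By \eqref{mix}, $|\delta^+|\le\rho|\delta|+\alpha|U|$. Convexity of the square then gives
\[
\E_k|\delta^+|^2\le\rho|\delta|^2+\frac{c^2\alpha^2}{1-\rho}(1+V).
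\]
Add the last two displays and use $2c\alpha\,\nu(e)|\delta|\le b|\delta|^2+c^2\alpha^2V/b$. This proves \eqref{drift} with $\beta=\min(a,b)$.

Now apply Lemma~\ref{lem:rs} with $b_k=Cc_k^2\alpha_k^2$. At good times take $\xi_k=b_k$ and $\zeta_k=\beta\alpha_kV(k)$; at other times take $\xi_k=\E_kV(k+1)$ and $\zeta_k=0$. Almost surely on the stated event, $V(k)$ converges and $\sum\alpha_kV(k)<\infty$. Since $\sum\alpha_k=\infty$, the limit is zero.
\end{proof}

\subsection{Convergence Analysis}

For $j\ge2$, define the compact neighborhood of $G^*$
\[
\mathcal K_j=\{G:\ j^{-1}I\le G\le jI\}\cup\{G:\ \|G-G^*\|_*\le1-j^{-1}\}.
\]
We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose that ARE \eqref{are} has a solution $P>0$ and that \eqref{mix} holds.
\begin{itemize}
\item[\emph{(a)}] Let $L_i=\ell_iI$ with $\ell_i\ge0$, and let $G_i(0)\ge0$ and $\alpha_k\ell_i\le w_{ii}$ for all $i,k$. Then algorithm \eqref{alg} satisfies $G_i(k)\to G^*$ a.s.\ for every $i$.
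\item[\emph{(b)}] For arbitrary gains with $\sum_iL_i=NI$ and arbitrary initial values, the following holds a.s.\ for algorithm \eqref{alg}: all $G_i(k)$ converge to $G^*$ if and only if some $\mathcal K_j$ contains them for all large $k$.
\item[\emph{(c)}] For arbitrary gains with $\sum_iL_i=NI$ and arbitrary initial values, the safeguarded algorithm satisfies $G_i(k)\to G^*$ a.s.\ for every $i$.
\end{itemize}
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:drift} with $G^\circ=G^*$, $U_i=L_iY_k(G_i)$ and the norm \eqref{nu}. Since $\alpha_k\to0$, it suffices to check \eqref{good} for large $k$. Its second inequality holds with a constant $c_k$ wherever $\Pi$ obeys a linear growth bound, because $\E\|\Lambda\|^4<\infty$. In (a) and (b), Lemma~\ref{lem:con}(ii) supplies this bound. For the first inequality, $G_i=G^*+e+\delta_i$ and $\sum_iL_i=NI$ give
\begin{equation}\label{id}
e+\E_k\bar U=\frac1N\sum_iL_i\big(F(G_i)-G^*-\delta_i\big).
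\end{equation}

(a) The update can be written as
\[
G_i^+=(w_{ii}-\alpha_k\ell_i)G_i+\sum_{j\ne i}w_{ij}G_j+\alpha_k\ell_i\big(D+\Lambda_k^T\Pi(G_i)\Lambda_k\big),
\]
so $G_i(k)\ge0$ by induction. The right side of \eqref{id} is a convex combination of the matrices $F(G_i)-G^*-\delta_i$. By \eqref{con}, these have $\nu$-norm at most $\lambda\nu(e)+2\nu(\delta_i)$. Thus \eqref{good} holds with a constant $c_k$.

(b) Necessity is clear. For sufficiency, rewrite \eqref{id} as
\begin{equation}\label{id2}
e+\E_k\bar U=F(G_1)-G^*+\frac1N\sum_iL_i\big(F(G_i)-F(G_1)-\delta_i\big).
\end{equation}
The map $F$ is continuously differentiable where $G_{uu}$ is invertible, so it is Lipschitz on $\mathcal K_j$. Suppose that all $G_i$ lie in $\mathcal K_j$. Then the sum in \eqref{id2} is $O(|\delta|)$, while $\nu(F(G_1)-G^*)\le\lambda\nu(e)+\nu(\delta_1)$ by \eqref{con}. Thus \eqref{good} holds with a constant depending on $j$. Apply Lemma~\ref{lem:drift} for each of the countably many $j$.

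(c) Let $F_k$ be $F$ with $\Pi_k$ in place of $\Pi$. We show that the two properties used in (b), contraction and Lipschitz continuity, now hold on the whole space.

Put $r=\|G-G^*\|_*$, so that $\|S-G^*\|_*\le r$ in \eqref{safe}. Lemma~\ref{lem:con}(ii) gives $0\le\Pi_k(G)\le(1+r)P$, which is the required growth bound. If $r>\sqrt\lambda$, it follows that $\|\Pi_k(G)-P\|_P\le\max(1,r)\le r/\sqrt\lambda$. If $r\le\sqrt\lambda$, then $(1-\sqrt\lambda)G^*\le S\le2G^*$. In that case, for all $k$ beyond a fixed index, $\Pi_k(G)=\Pi(S)$ and $\|\Pi_k(G)-P\|_P\le r$. By Lemma~\ref{lem:con}(i), for such $k$ and all $G$,
\[
\nu(F_k(G)-G^*)\le\sqrt\lambda\,\nu(G-G^*).
\]

At $S>0$, the derivative of $\Pi$ in a symmetric direction $H$ is $Z^THZ$, where $Z=\left[\begin{smallmatrix}I\\\Gamma(S)\end{smallmatrix}\right]$. Since $s_-Z^TZ\le Z^TSZ=\Pi(S)\le s_+I$, this derivative has norm at most $s_+/s_-$. The scalar factor in \eqref{safe} has local Lipschitz constant at most $2\kappa_k/s_+$. By the product rule, $\Pi_k$ has local Lipschitz constant at most $3\kappa_k$ on the convex set $\{S>0\}$. It tends to zero at the boundary of this set, because $\|\Pi_k(G)\|\le\kappa_ks_-$. Hence $\Pi_k$ is $3\kappa_k$-Lipschitz everywhere.

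Identity \eqref{id2} for $F_k$ now gives \eqref{good} for large $k$, with $\sqrt\lambda$ in place of $\lambda$ and $c_k=O(\kappa_k)$. Since $\sum\kappa_k^2\alpha_k^2<\infty$, Lemma~\ref{lem:drift} applies.
\end{proof}

\begin{remark}
Whenever $G_i(k)\to G^*$, continuity gives $\Pi(G_i(k))\to P$ and $\Gamma(G_i(k))\to\Gamma(G^*)$. For $L_i=I$, the condition $\alpha_k\le w_{ii}$ in (a) makes the update order preserving, a property used without comment in the proof of \cite[Theorem 1]{zxl}. For $N=1$ it reads $\alpha_k\le1$, and (a) recovers the convergence of the centralized algorithm of \cite{du} for the present model.
\end{remark}

\section{Numerical Examples}

The following examples are computed exactly. They show why \cite[Theorem 4]{zxl} has to be corrected, and they play no part in the proof above.

\begin{example}[Unit weights]\label{ex:one}
Take any connected graph with $N\ge2$ and unit edge weights. Let $L_i=I$ and $A=\bar A=0$, $B=\bar B=0$. Then $P=Q$ and $Y_k(G)=D-G$. The graph Laplacian has $N-1$ nonzero eigenvalues and trace at least $2(N-1)$. It therefore has an eigenvector $v\perp\mathbf 1$ with eigenvalue $\theta\ge2$. The matrix $Z(k)=\sum_iv_iG_i(k)$ satisfies
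\[
Z(k+1)=(1-\theta-\alpha_k)Z(k),
\]
so $|Z(k)|$ never decreases. For any positive-definite initial values with $Z(0)\ne0$, the sensors have no common limit.
\end{example}

\begin{example}[Matrix gains]\label{ex:two}
Let $n=2$, $m=1$, $D=I_3$, $\omega(k)\sim N(0,1)$, and
\[
\Lambda_k=\omega(k)M,\qquad M=\begin{bmatrix}0&1&1\\1&0&0\end{bmatrix}.
\]
The ARE has the solution $P=\diag(1+\sqrt3,\sqrt3)>0$. Take two sensors with $w_{12}=1/2$, so that $\rho=0$. Let $L_1=\diag(2,0,0)$ and $L_2=\diag(0,2,2)$, so that each sensor evaluates only some rows of $Y_k$. With $v=(\sqrt6,2,2)^T$ and $\eta\in(0,1)$, set
\[
G_1(0)=\eta I,\qquad G_2(0)=vv^T+\eta I,\qquad \alpha_0=1-\eta,\qquad \alpha_k=\eta/k\quad(k\ge1).
\]
We claim that, with probability tending to one as $\eta\to0$, both sensors in \eqref{alg} converge to
\[
G^\circ=I+\tfrac12(I-L_2)vv^T=\begin{bmatrix}4&\sqrt6&\sqrt6\\-\sqrt6&-1&-2\\-\sqrt6&-2&-1\end{bmatrix}\ne G^*.
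\]

\emph{Step 1: $G^\circ$ is an attracting zero of $h(G)=F(G)-G$.} Direct computation gives $\Pi(G^\circ)=\left[\begin{smallmatrix}-2&-\sqrt6\\\sqrt6&3\end{smallmatrix}\right]$ and $F(G^\circ)=G^\circ$. Since $G^\circ_{uu}=-1$, the derivative of $F$ at $G^\circ$ is $H\mapsto M^TZ_1HZ_2M$, where $Z_1=[\,I\ \ G^\circ_{xu}]$ and $Z_2=\left[\begin{smallmatrix}I\\G^\circ_{ux}\end{smallmatrix}\right]$. Its nonzero eigenvalues are products of an eigenvalue of $Z_1M^T$ and one of $MZ_2$. Here
\[
MZ_2=-Z_1M^T=T:=\begin{bmatrix}-\sqrt6&-1\\1&0\end{bmatrix},
\]
and both eigenvalues $(-\sqrt6\pm\sqrt2)/2$ of $T$ are negative. Hence all eigenvalues of $h'(G^\circ)$ are real and at most $-1$. For a small $\theta>0$, the map $\mathrm{id}+\theta h'(G^\circ)$ has spectral radius less than one. So there are an inner-product norm $\nu$ and a number $\lambda\in(0,1)$ such that
\[
\nu(G+\theta h(G)-G^\circ)\le\lambda\,\nu(G-G^\circ)\qquad\text{near }G^\circ.
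\]
We use Lemma~\ref{lem:drift} with increments $\theta U_i$ and learning rates $\alpha_k/\theta$, where $\eta\le\theta$. Near $G^\circ$ we have $e+\theta\E_k\bar U=e+\theta h(\bar G)+O(|\delta|)$. Thus there are $\varepsilon\in(0,1]$ and $c\ge1$, independent of $\eta$, such that every $k\ge2$ with $V(k)<\varepsilon$ is good with $c_k=c$.

\emph{Step 2: nearby iterates are unlikely to leave.} Let $\tau$ be the first $k\ge2$ with $V(k)\ge\varepsilon$. Summing \eqref{drift} up to time $\tau$ gives, for $k\ge2$,
\[
\varepsilon\,\E_2\mathbf 1_{\{\tau\le k\}}\le\E_2V(\min(k,\tau))\le V(2)+2Cc^2\theta^{-2}\eta^2\sum_{j\ge2}j^{-2}.
\]
Hence $\mathbb P(\tau<\infty)\le\E\min\{1,\,V(2)/\varepsilon+O(\eta^2)\}$. On $\{\tau=\infty\}$, both sensors converge a.s.\ to $G^\circ$ by Lemma~\ref{lem:drift}.

\emph{Step 3: the iterates arrive near $G^\circ$.} Fix $\omega(0),\omega(1)$ and let $\eta\to0$. Then $\Pi(G_i(0))\to0$ for $i=1,2$, so
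\[
G_1(1)\to\tfrac12vv^T+L_1,\qquad G_2(1)\to\tfrac12vv^T+L_2(I-vv^T).
\]
These limits have average $G^\circ$. Their $uu$-entries are $2$ and $-4$, so $Y_1(G_i(1))$ stays bounded. It follows that $G_i(2)=\bar G(1)+\eta L_iY_1(G_i(1))\to G^\circ$, that is, $V(2)\to0$. By dominated convergence $\mathbb P(\tau<\infty)\to0$, which proves the claim.

The limiting feedback $\Gamma(G^\circ)$ gives the closed loop $x(k+1)=\omega(k)Tx(k)$, which is not mean-square stable. So with matrix gains, even boundedness and consensus together do not force the correct limit.
\end{example}

\section{Conclusion}

The convergence of distributed Q-learning for stochastic LQ control follows from a contraction toward $G^*$ and a single Lyapunov inequality for the network. With scalar gains, positivity keeps the iterates in the region where the contraction holds. With matrix gains they can leave that region and settle at a nonsymmetric solution of the Riccati equation, and the safeguard \eqref{safe} rules this out.

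\end{document}
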